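# Stable Tangent Charts under Growing Dimension: Optimal Branch Counts and a Three-Halves Law on the Grassmannian

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer that regresses in estimated tangent coordinates must turn a rank-$d$ projector on $\mathbb R^D$ into an orthonormal basis. No continuous rule does this globally, so Seo and Kim run one regression branch for each of the $\binom Dd$ coordinate charts. We ask how many branches are needed if some branch must remain valid under every perturbation of the projector of Frobenius size $\varepsilon$. For $d\le D/2$ and $m=d(D-d)$, we prove that the logarithm of the smallest number is, up to absolute constants,
$$\log m+(\varepsilon\sqrt m)^{3/2}+m\varepsilon^2/\sqrt d .$$
For charts obtained by projecting a fixed reference basis, it is $\log m+m\varepsilon^2$. Thus $O(m\log m)$ well-conditioned charts can replace all coordinate charts, while at larger margins no choice of fixed reference bases is optimal when $d$ is large. The lower bound rests on a sharp concentration inequality, with tail exponent $3/2$, for odd Lipschitz functions on the oriented Grassmannian. The first formula also gives the number of bits needed to align the bases of two nearby subspace estimates.

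## 1 Introduction

Seo and Kim [1] construct a transformer that attains the minimax rate for in-context regression on a mixture of manifolds. It estimates a tangent projector $P$, chooses coordinates on its range, and solves a local polynomial problem in those coordinates. Since the network is continuous, the middle step uses several branches. Each $d$-subset $J\subset[D]$, with coordinate embedding $E_J$, supplies the basis
$$U_J=PE_J(E_J^\top PE_J)^{-1/2}.$$
A gate turns the branch off before this formula becomes singular. The construction has $\binom Dd$ branches and guarantees $\lambda_{\min}(E_J^\top PE_J)>\{4\binom Dd\}^{-1}$ on the active ones.

These quantities are constants in [1], where $D$ is fixed. They become exponential when $d$ and $D$ grow together. Topology forces some branching, but it does not say how the number of branches depends on their stability. This leads to the following question.

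> *How many charts are needed to choose tangent coordinates stably, and are projections of fixed bases the best charts?*

### 1.1 Contribution

- **Lower bound for arbitrary charts.** Odd Lipschitz functions on the oriented Grassmannian concentrate at scale $m^{-1/2}$ with tail exponent $3/2$ (Theorem 1). This bounds the size of every stable atlas from below (Theorem 2).
- **Matching construction.** An atlas of piecewise linear charts attains the bound, up to absolute constants in the logarithm, uniformly in $d$, $D$ and $\varepsilon$ (Algorithm 1 and Theorem 3).
- **Linear charts.** Projections of fixed bases obey a different, quadratic law. Already $O(m\log m)$ of them guarantee a smallest eigenvalue of at least $1/(36m)$ (Theorem 4).
- **Alignment and the choice of norm.** We determine the deterministic one-way communication cost of aligning two bases (Theorem 5). The advantage of nonlinear charts disappears at fixed operator-norm margin (Theorem 6).

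**Relation to prior geometric results.** The maximum-volume argument of [2] gives the eigenvalue bound $1/(1+m)$, but uses all coordinate charts. Rank condensers [3] use $m+1$ projections and guarantee only nonsingularity. Classical concentration [4] bounds the tail of a 1-Lipschitz function by $Ce^{-cD\varepsilon^2}$. For odd functions, the spectral-gap method of [4] gives $Ce^{-c\varepsilon\sqrt m}$. Theorem 1 improves both bounds for odd functions and is sharp. To our knowledge, that inequality and the gap between linear and arbitrary charts are new. Appendix A credits the methods we use.

## 2 Problem setup

**Conventions.** Let $D\ge3$, $1\le d\le D/2$, $q=D-d$ and $m=dq$. The Grassmannian $\mathbb G$ is the set of rank-$d$ orthogonal projectors on $\mathbb R^D$, with invariant probability measure $\mu$. Rotations act by conjugation. The geodesic distance is
$$\rho(P,P')=\Big(\sum_{i\le d}\theta_i^2\Big)^{1/2},$$
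where the $\theta_i$ are the principal angles. It agrees with $\|P-P'\|_F$ up to absolute constants. We write $K^{\oplus r}$ for the closed $r$-neighborhood of $K$.

The oriented Grassmannian $\widetilde{\mathbb G}$ consists of the unit vectors $T=u_1\wedge\dots\wedge u_d$ in $\Lambda^d\mathbb R^D$. It is a connected Riemannian double cover of $\mathbb G$, with distance $\tilde\rho$ and invariant probability measure $\tilde\mu$. A function $g$ on it is *odd* if $g(-T)=-g(T)$. A *basis of $P$* is a matrix $U\in\mathbb R^{D\times d}$ with $U^\top U=I_d$ and $UU^\top=P$. The wedge product of its columns is $[U]$.

**Definition 1 (Charts).** A *chart* is an open set $\mathcal O\subset\mathbb G$ with a continuous choice of a basis of each $P\in\mathcal O$. For $E\in\mathbb R^{D\times d}$ with orthonormal columns, put $s_E(P)=\sigma_{\min}(PE)$. The *linear chart* of $E$ is
$$U_E(P)=PE(E^\top PE)^{-1/2}\quad\text{on }\{s_E>0\}.$$

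**Definition 2 (Margin).** A finite atlas has *margin $\varepsilon$* if every closed $\rho$-ball of radius $\varepsilon$ lies in the domain of one chart. Let $N(\varepsilon)$ be the least size of such an atlas. Let $N_{\rm lin}(\varepsilon)$ be the least size when all charts are linear.

**Reading the margin.** The gates in [1] take values in $[0,1]$, vanish outside their chart domains, and have maximum one at every $P$. If such gates are $L$-Lipschitz, the atlas has every margin below $1/L$. Conversely, an atlas with margin $\varepsilon$ has the $1/\varepsilon$-Lipschitz gates $1\wedge\{\rho(P,\mathcal O_j^c)/\varepsilon\}$. Hence $N(\varepsilon)$ describes the trade-off between the number of branches and the steepness of their gates.

**Uniformity of constants.** The constants $c,C>0$, and those implicit in $\asymp$, are absolute.

## 3 Optimal number of charts

### 3.1 Lower bound

Define the target exponent
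$$\mathfrak B(\varepsilon)=(\varepsilon\sqrt m)^{3/2}+\frac{m\varepsilon^2}{\sqrt d}.$$
The first term dominates when $\varepsilon\le\sqrt{d/q}$. When $D=2d$, this covers all $\varepsilon\le1$.

**Theorem 1 (Concentration of odd functions).** *Every odd 1-Lipschitz function $g$ on $\widetilde{\mathbb G}$ satisfies*
$$\tilde\mu\{g\ge\varepsilon\}\le e^{-\mathfrak B(\varepsilon)/10}\qquad\text{for all }\varepsilon>0.$$
*Conversely, for each $0<\varepsilon\le1/12$, some such $g$ satisfies $\tilde\mu\{g\ge\varepsilon\}\ge ce^{-C\mathfrak B(\varepsilon)}$.*

A chart orients every plane in its domain. The distance to the complement of the domain, signed by this orientation, is an odd Lipschitz function. Theorem 1 therefore limits the fraction of planes that one chart can serve.

**Theorem 2 (Chart lower bound).** *For $0<\varepsilon\le1/12$,*
$$N(\varepsilon)\ge\max\Big\{q+1,\ \tfrac12e^{\mathfrak B(\varepsilon)/10}\Big\}.$$

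The bases are only assumed continuous. The tail bound and Theorem 2 are proved in Appendix C. The converse in Theorem 1 is proved in Appendix D.

### 3.2 Piecewise linear atlas

A linear chart has margin $\varepsilon$ on only a fraction $e^{-\Theta(m\varepsilon^2)}$ of the planes once $m\varepsilon^2\ge1$. We merge many linear charts into one by giving them separated cells. The only loss is the buffer around each cell, so we need cells whose volume grows slowly under enlargement. Level sets of the determinant have this property after atypical planes are removed.

**Algorithm 1 (Atlas with margin $\varepsilon$).**

1. Replace $\varepsilon$ by $\varepsilon\vee\varepsilon_*$, where $\varepsilon_*=1/(12\sqrt m)$. Set $r=5\varepsilon$ and $a=\lceil10^4(1+r\sqrt m+r^2q)\rceil$.
2. Fix $E$, and let $\sigma_1,\dots,\sigma_d$ be the singular values of $PE$. Put
$$\mathcal G=\Big\{P:\ s_E(P)\ge2r,\ \ \sum_i\sigma_i^{-2}\le d+8m/a\Big\}.$$
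3. Take the cell $K=\mathcal G\cap\{\prod_i\sigma_i\ge\tau\}$, with $\tau$ given by Lemma D.1.
4. Place $\lceil1/(2\mu(K^{\oplus r}))\rceil$ random rotations $Q_iK$. Delete from each the points within distance $r$ of another, leaving sets $B_i$.
5. Form one chart by using $U_{Q_iE}$ on the open $r/2$-neighborhood of each $B_i$.
6. Return $\lceil Cm\log m/\mu(\bigcup_iB_i)\rceil$ random rotations of this chart.

**Theorem 3 (Matching upper bound).** *For $0<\varepsilon\le1/12$, some outcome of Algorithm 1 is an atlas with margin $\varepsilon$ and at most $Cm(\log m)e^{C\mathfrak B(\varepsilon)}$ charts. On each closed $\varepsilon$-ball, one of these charts coincides with a linear chart $U_{E'}$ for which $s_{E'}\ge7\varepsilon$ throughout the ball. Consequently,*
$$\log N(\varepsilon)\asymp\log m+(\varepsilon\sqrt m)^{3/2}+m\varepsilon^2/\sqrt d .$$

**Where the exponent comes from.** Tilting $\mu$ by $\prod_i\sigma_i^a$, with $a\le d$, raises the smallest singular value to order $a/\sqrt m$. The logarithm of the tilt typically has gradient of order $\sqrt{am}$. Margin $\varepsilon$ therefore calls for $a\asymp\varepsilon\sqrt m$. A buffer of width $\varepsilon$ then costs $\varepsilon\sqrt{am}\asymp(\varepsilon\sqrt m)^{3/2}$ in log-volume. Appendix D gives the proof.

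## 4 Linear charts

**Theorem 4 (Linear atlases).** *For $0<\varepsilon\le1/12$,*
$$\max\{q+1,(\cos\varepsilon)^{-m}\}\le N_{\rm lin}(\varepsilon)\le Cm(\log m)e^{Cm\varepsilon^2}.$$
*Hence $\log N_{\rm lin}(\varepsilon)\asymp\log m+m\varepsilon^2$. The atlas in the upper bound satisfies $\max_js_{E_j}(P)\ge2\varepsilon$ for every $P$.*

For $D=2d$, Theorems 2–4 give the following orders as $d$ grows.

| | Linear charts | Arbitrary charts |
|---|---|---|
| Best margin with $d^4$ branches | $(\log d)^{1/2}/d$ | $(\log d)^{2/3}/d$ |
| Best margin with $\binom Dd$ branches | $d^{-1/2}$ | $d^{-1/3}$ |
| Logarithm of the branch count at margin $1/12$ | $d^2$ | $d^{3/2}$ |

**Replacing the coordinate charts.** Taking $\varepsilon=\varepsilon_*$ gives $O(m\log m)$ fixed matrices with
$$\max_j\lambda_{\min}(E_j^\top PE_j)\ge\frac1{36m}\qquad\text{for all }P.$$
All bases of $P$ generate the same space of local polynomials and the same projected kernel weights. With the gates of Section 2, these charts therefore represent the same estimator as the $\binom Dd$ charts of [1].

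This count is optimal up to the logarithm, by a classical argument. The first Pontryagin class $p_1$ of the tautological bundle vanishes on each chart domain, so an atlas of size $N$ forces $p_1^N=0$. Borel's description of the rational cohomology [5] gives $p_1^{\lfloor d/2\rfloor\lfloor q/2\rfloor}\ne0$. Together with $N\ge q+1$, this yields $N\ge m/9$.

## 5 Basis alignment and operator-norm margins

**Alignment.** Two parties hold estimates $P,P'$ of one tangent space, with $\rho(P,P')\le\varepsilon$. To compare coordinates, they need nearly equal bases. The first party outputs a basis $U(P)$ and sends a message $j(P)$. The second outputs a basis $V(P',j)$ of $P'$. These maps are deterministic but otherwise arbitrary. Let $b(\varepsilon)$ be the least number of message bits that guarantees $\|U-V\|_F\le1/4$ for all such pairs.

**Theorem 5 (Cost of alignment).** *For $0<\varepsilon\le1/12$,*
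$$b(\varepsilon)\asymp\log m+\mathfrak B(\varepsilon).$$
*The lower bound holds even if the parties need only $\det(U^\top V)>0$.*

Agreeing on the orientation, which is a single sign, thus costs as much as agreeing on the whole basis.

**Operator-norm margins.** Define $N_{\rm op}(\varepsilon)$ as in Definition 2, using balls for $\|P-P'\|_{\rm op}$.

**Theorem 6 (Operator norm).** *For $0<\varepsilon\le1/12$,*
$$c\{\log m+\mathfrak B(\varepsilon)+m\varepsilon^4\}\le\log N_{\rm op}(\varepsilon)\le C\{\log m+m\varepsilon^2\}.$$
*Linear charts give the upper bound. In particular, $\log N_{\rm op}(1/12)\asymp m$, whereas $\log N(1/12)\asymp m/\sqrt d$.*

Both theorems are proved in Appendix E.

## 6 Discussion

The number of stable tangent charts is determined, up to constants in its logarithm, by the difficulty of choosing an orientation. Linear charts are nearly optimal at margin $m^{-1/2}$ and fall behind at larger margins when $d$ is large.

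We count branches, and make no claim about the total size of the transformer in [1]. The charts of Theorem 4 are single matrices, but a chart of Theorem 3 may have exponentially many pieces. We do not know whether efficiently computable charts attain the three-halves law. Theorem 6 also leaves a gap for operator-norm margins between $\sqrt{\log m/m}$ and a constant.

# Appendix

## A Extended related work

**Charts and canonical coordinates.** Jensen and Zimmermann [6] study the conditioning of maximum-volume coordinates on the Grassmannian. Dym, Lawrence and Siegel [7] prove obstructions to continuous canonicalization and restore continuity with weighted frames. Basis alignment arises in distributed eigenspace estimation, where [8] handles it by Procrustes rotation to a reference. Szarek [9] bounds the covering numbers of $\mathbb G$, and [10] computes the law of the largest principal angle. Theorem 4 combines an estimate of that law with standard random covering.

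**Methods.** Merging random copies of a level set with small boundary comes from work on foams in the torus [11, 12]. Differentiating along a rotation in Lemma C.1 follows Maurey and Pisier [13]. That lemma is a transport-information inequality in the sense of [14], restricted to odd functions, and we integrate it by Herbst's argument. The additional step is to integrate by parts separately in the two vectors defining the rotation. This produces the exponent $3/2$.

## B Mathematical preliminaries

**Perturbation bounds.** We have $\|P-P'\|_{\rm op}\le\rho(P,P')$ and $\|P-P'\|_F\le\sqrt2\rho(P,P')$. In particular, $s_E$ is 1-Lipschitz for both $\rho$ and the operator norm. Any bases of $P,P'$ satisfy $\rho\le\frac\pi2\|U-U'\|_F$, and bases of principal vectors satisfy $\|U-U'\|_F\le\rho$. Mirsky's inequality for ordered singular values, applied to $E^\top U$ and $E^\top U'$, gives
$$\sum_i\{\sigma_i(PE)-\sigma_i(P'E)\}^2\le\rho(P,P')^2.\tag{1}$$

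**Random principal angles.** Fix $E$ and write $\sigma_i(PE)=\cos\theta_i$. For an integer $a\ge0$, let $p_a$ be the probability density with respect to $\mu$ proportional to $\prod_i\sigma_i^a$. Take independent standard Gaussian matrices $G_1\in\mathbb R^{(d+a)\times d}$ and $G_2\in\mathbb R^{q\times d}$. By [15, Theorem 3.3.4], the eigenvalues of $G_1^\top G_1(G_1^\top G_1+G_2^\top G_2)^{-1}$ have density on $(0,1)^d$ proportional to
$$\prod_i\lambda_i^{(a-1)/2}(1-\lambda_i)^{(q-d-1)/2}\prod_{i<j}|\lambda_i-\lambda_j|.\tag{2}$$
For $a=0$, this is the law of the $\sigma_i^2$ under $\mu$, since a Gaussian matrix has a uniform column space. For general $a$, it is therefore their law under $p_a$. Equivalently, the $\tan\theta_i$ are distributed under $p_a$ as the $d$ nonzero singular values of $G_2G_1^\dagger$.

For $a\ge2$, [16, Propositions 10.1 and 10.2] give
$$\mathbb E\|G_2\|_{\rm op}\le2\sqrt q,\qquad\mathbb E\|G_1^\dagger\|_F^2=\frac d{a-1},\qquad\mathbb E\|G_1^\dagger\|_{\rm op}\le\frac{e\sqrt{d+a}}a.$$
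When $d=1$, the last two follow from $\mathbb E(1/\chi^2_{a+1})=1/(a-1)$. By independence,
$$\mathbb E_{p_a}\sum_i\tan^2\theta_i=\frac m{a-1},\qquad\mathbb E_{p_a}\max_i\tan\theta_i\le\frac{2e\sqrt{q(d+a)}}a.\tag{3}$$

**Lemma B.1 (Random covering).** *Let $\varepsilon\ge\varepsilon_*$ and $\mu(B)>0$. There are at most $Cm\log m/\mu(B)$ rotations of $B$ whose union meets every closed $\varepsilon$-ball.*

*Proof.* All bases lie in the Frobenius ball of radius $\sqrt d$ in $\mathbb R^{D\times d}$. They have an $\varepsilon/2$-net, consisting of bases, of size $S\le(1+4\sqrt d/\varepsilon)^{Dd}$. The corresponding projectors form an $\varepsilon$-net of $\mathbb G$. Since $Dd\le2m$, we have $\log S\le Cm\log m$. The probability that $N$ independent uniform rotations of $B$ miss some net point is at most $Se^{-N\mu(B)}$. This is below one when $N>\log S/\mu(B)$. ∎

## C Lower bound

### C.1 Auxiliary lemmas

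**Lemma C.1.** *Let $g,u$ be smooth functions on $\widetilde{\mathbb G}$. Suppose that $g$ is odd, $|\nabla g|\le1$ and $\int u^2\,d\tilde\mu=1$. With $\kappa=m^{-1}\int|\nabla u|^2\,d\tilde\mu$,*
$$\Big|\int gu^2\,d\tilde\mu\Big|\le2\sqrt{\frac\kappa{q-1}}\;\min\Big\{1,\frac{1+2\sqrt\kappa}{\sqrt d}\Big\}.$$

*Proof.* Lift functions to $SO(D)$ through $O=(o_1,\dots,o_D)\mapsto T=o_1\wedge\dots\wedge o_d$. Expectations below refer to Haar measure. Put
$$J_{ab}=e_be_a^\top-e_ae_b^\top,\qquad L_{ab}F(O)=\frac{d}{dt}F(Oe^{tJ_{ab}})\Big|_{t=0}.$$
Then $L_{ab}u=0$ when $a,b\le d$ or $a,b>d$, and $|\nabla u|^2=\sum_{i\le d<b}(L_{ib}u)^2$. Signed permutations in $SO(d)\times SO(q)$ show that these $m$ terms have the same mean. Each mean is therefore $\kappa$.

*Step 1: reversing the orientation.* Let $R_\theta=e^{\theta J_{1D}}$. Right multiplication by $R_\pi$ negates $o_1$ and $o_D$, so $g(OR_\pi)=-g(O)$. Hence $2g(O)=-\int_0^\pi(L_{1D}g)(OR_\theta)\,d\theta$. By invariance of Haar measure,
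$$\mathbb E[gu^2]=-\frac12\int_0^\pi\mathbb E[(L_{1D}g)\,v_\theta^2]\,d\theta,\qquad v_\theta(O)=u(OR_{-\theta}).\tag{4}$$

Fix $\theta$, and write $v=v_\theta$, $x=o_1$, $y=o_D$. The function $v$ depends only on $(T,x,y)$, and $\mathbb Ev^2=1$. Given $T$, the vectors $x$ and $y$ are independent and uniform on the unit spheres of $T$ and $T^\perp$. The exception is $d=1$, where $x$ is determined by $T$. Moreover,
$$L_{1D}g=\langle y,Mx\rangle,$$
where $M:T\to T^\perp$ represents $\nabla g(T)$, so that $\|M\|_F\le1$.

*Step 2: energy on the two spheres.* For $2\le i\le d<b<D$,
$$R_\theta J_{1i}R_{-\theta}=\cos\theta\,J_{1i}+\sin\theta\,J_{Di},\qquad R_\theta J_{Db}R_{-\theta}=\cos\theta\,J_{Db}-\sin\theta\,J_{1b}.$$
Since $L_{1i}u=L_{Db}u=0$, it follows that
$$L_{1i}v(O)=\sin\theta\,(L_{Di}u)(OR_{-\theta}),\qquad L_{Db}v(O)=-\sin\theta\,(L_{1b}u)(OR_{-\theta}).$$
The left sides are the components of the spherical gradients $\nabla_xv$ and $\nabla_yv$. Thus
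$$\mathbb E|\nabla_xv|^2=(d-1)\kappa\sin^2\theta,\qquad\mathbb E|\nabla_yv|^2=(q-1)\kappa\sin^2\theta.\tag{5}$$

*Step 3: integration by parts.* Put $Z=(\mathbb E|Mx|^2v^2)^{1/2}\le1$. The function $y\mapsto\langle y,Mx\rangle$ is a Laplace eigenfunction on $S^{q-1}$ with eigenvalue $q-1$. Its gradient has norm at most $|Mx|$. Integration by parts in $y$, Cauchy–Schwarz and (5) give
$$\big|\mathbb E\langle y,Mx\rangle v^2\big|\le\frac2{q-1}\mathbb E\big[|Mx|\,|v|\,|\nabla_yv|\big]\le2Z\sqrt{\frac\kappa{q-1}}\,\sin\theta.\tag{6}$$

For $d\ge2$, the function $x\mapsto|Mx|^2-\|M\|_F^2/d$ is a spherical harmonic of degree two on $S^{d-1}$, with eigenvalue $2d$. Its gradient has norm at most $2|M^\top Mx|\le2|Mx|$. Integration by parts in $x$ gives
$$Z^2\le\frac1d+\frac2d\mathbb E\big[|Mx|\,|v|\,|\nabla_xv|\big]\le\frac1d+2Z\sqrt{\frac\kappa d}.$$
Therefore $Z\le(1+2\sqrt\kappa)/\sqrt d$. For $d=1$ this follows from $Z\le1$. Insert both bounds on $Z$ into (6), and use $\frac12\int_0^\pi\sin\theta\,d\theta=1$ in (4). ∎

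**Lemma C.2 (Signed distance).** *For every chart $(\mathcal O,U)$, there is an odd 1-Lipschitz function $g$ with $|g(T)|=\rho(P,\mathcal O^c)$, where $P$ is the projector onto $T$. There is also an odd function with $|g(T)|=\inf_{P'\notin\mathcal O}\|P-P'\|_{\rm op}$ whose change along any path is at most the operator-norm length of the projected path.*

*Proof.* Over $\mathcal O$, the sign $\langle T,[U(P)]\rangle\in\{\pm1\}$ is odd and locally constant. Since $\widetilde{\mathbb G}$ is connected, $\mathcal O^c$ is nonempty. Let $g$ be this sign times the chosen distance to $\mathcal O^c$, and zero over $\mathcal O^c$.

Along a path that stays over $\mathcal O$, the sign is constant, so $g$ changes by at most the length. If the path leaves $\mathcal O$, the values of $|g|$ at its endpoints sum to at most its length. ∎

### C.2 Proof of the tail bound in Theorem 1

Averaging over small rotations approximates $g$ uniformly by smooth odd 1-Lipschitz functions. It therefore suffices to bound $\psi(s)=\log\int e^{sg}\,d\tilde\mu$ for smooth $g$.

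For $s\ge0$, apply Lemma C.1 with $u^2=e^{sg-\psi(s)}$. Then $\kappa\le s^2/(4m)$. Since $q-1\ge q/2$,
$$\psi'(s)\le\frac{\sqrt2\,s}m\min\Big\{\sqrt d,\ 1+\frac s{\sqrt m}\Big\}.$$
Integration gives $\psi(z\sqrt m)\le z^2\min\{\sqrt d,1+z\}$ for $z\ge0$. With $t=\varepsilon\sqrt m$, Markov's inequality yields
$$\tilde\mu\{g\ge\varepsilon\}\le\exp\big(-zt+z^2\min\{\sqrt d,1+z\}\big).$$

The choice $z=t/(2\sqrt d)$ gives the bound $\exp(-t^2/(4\sqrt d))$. For $t\ge1$, the choice $z=\sqrt t/4$ gives $\exp(-t^{3/2}/6)$. The latter bound also holds for $t<1$, because oddness bounds the probability by $1/2$. Finally,
$$\max\Big\{\frac{t^{3/2}}6,\frac{t^2}{4\sqrt d}\Big\}\ge\frac{\mathfrak B(\varepsilon)}{10}.\qquad∎$$

### C.3 Proof of Theorem 2

By Lemma C.2, an atlas of size $N$ and margin $\varepsilon$ gives odd 1-Lipschitz functions $g_1,\dots,g_N$ such that
$$\max_j|g_j(T)|\ge\varepsilon\qquad\text{for every }T\in\widetilde{\mathbb G}.\tag{7}$$
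Theorem 1 and a union bound give $1\le2Ne^{-\mathfrak B(\varepsilon)/10}$.

Now restrict $(g_j)_j$ to the planes $x\wedge e_2\wedge\dots\wedge e_d$, where $x$ is a unit vector orthogonal to $e_2,\dots,e_d$. This is a continuous odd map from $S^q$ to $\mathbb R^N\setminus\{0\}$. The Borsuk–Ulam theorem gives $N\ge q+1$. ∎

## D Constructions

### D.1 A cell with slow growth

**Lemma D.1.** *Let $\varepsilon_*\le\varepsilon\le1/12$, and take $r,a,\mathcal G$ from Algorithm 1. For some $\tau>0$, the set $K=\mathcal G\cap\{\prod_i\sigma_i\ge\tau\}$ has positive measure and satisfies*
$$\mu(K^{\oplus r})\le Ce^{C\mathfrak B(\varepsilon)}\mu(K).$$

*Proof.* By (3) and Markov's inequality, with $p_a$-probability at least $1/2$,
$$\sum_i\tan^2\theta_i\le\frac{8m}a\qquad\text{and}\qquad\max_i\tan\theta_i\le8e\Big(\frac{\sqrt m}a+\sqrt{\frac qa}\Big)\le\frac1{4r}.$$
The last inequality uses the choice of $a$. Since $\sigma_i^{-2}=1+\tan^2\theta_i$ and $r^2\le3/16$, this event lies in $\mathcal G$. Hence $\int_{\mathcal G}p_a\,d\mu\ge1/2$.

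Let $P\in\mathcal G$ and $\rho(P,P')\le r$, and write $\sigma_i'=\sigma_i(P'E)$. By (1), $\sigma_i'\ge\sigma_i-r\ge\sigma_i/2$. Cauchy–Schwarz and (1) give
$$\log\frac{p_a(P)}{p_a(P')}\le2a\sum_i\frac{|\sigma_i-\sigma_i'|}{\sigma_i}\le2ar\sqrt{d+8m/a}=:\Lambda.$$
Because $a\le Cq$, we have $d\le Cm/a$. Therefore
$$\Lambda\le Cr\sqrt{am}\le C\big\{r\sqrt m+(r\sqrt m)^{3/2}+r^2m/\sqrt d\big\}\le C\{1+\mathfrak B(\varepsilon)\}.$$

The compact sets $K_t=\mathcal G\cap\{p_a\ge t\}$ thus satisfy $K_t^{\oplus r}\subset\{p_a\ge te^{-\Lambda}\}$. Integrating over $t$,
$$\int_0^\infty\mu(K_t^{\oplus r})\,dt\le e^\Lambda,\qquad\int_0^\infty\mu(K_t)\,dt\ge\frac12.$$
Consequently, some $t>0$ has $\mu(K_t)>0$ and $\mu(K_t^{\oplus r})\le3e^\Lambda\mu(K_t)$. ∎

### D.2 Proofs of Theorem 3 and the converse in Theorem 1

We may assume $\varepsilon\ge\varepsilon_*$. Indeed, $\mathfrak B(\varepsilon_*)\le1$, and the construction for $\varepsilon_*$ serves every smaller value.

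Take $K$ from Lemma D.1. Put $w=\mu(K^{\oplus r})$ and $\ell=\lceil1/(2w)\rceil$. For independent uniform rotations $Q_1,\dots,Q_\ell$, let
$$B_i=Q_iK\setminus\bigcup_{k\ne i}Q_kK^{\oplus r},\qquad B=\bigcup_iB_i.$$
Points in different $B_i$ are more than $r$ apart. Since $(\ell-1)w\le1/2$,
$$\mathbb E\mu(B)=\ell\mu(K)(1-w)^{\ell-1}\ge\frac{\mu(K)}{4w}\ge ce^{-C\mathfrak B(\varepsilon)}.$$
Fix rotations for which $\mu(B)$ is at least this large.

The open $r/2$-neighborhoods $\mathcal O_i$ of the $B_i$ are disjoint. On $\mathcal O_i$ we have $s_{Q_iE}\ge2r-r/2\ge7\varepsilon$. Using $U_{Q_iE}$ on $\mathcal O_i$ therefore defines a single chart on $\bigcup_i\mathcal O_i$. Since $r/2>2\varepsilon$, every closed $\varepsilon$-ball meeting $B_i$ lies in $\mathcal O_i$. Lemma B.1 supplies the required rotations of this chart. The formula for $\log N(\varepsilon)$ follows from this bound, Theorem 2 and $q\ge\sqrt m$.

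The function $g$ that Lemma C.2 assigns to the chart has $|g|\ge\varepsilon$ over $B$. Thus $\tilde\mu\{g\ge\varepsilon\}\ge\mu(B)/2$, which completes Theorem 1. ∎

### D.3 Proof of Theorem 4

In (2) with $a=0$, substitute $\lambda_i=t+(1-t)\lambda_i'$, where $0\le t<1$. The total power of $1-t$ is $d(q-d-1)/2+d(d-1)/2+d=m/2$. Hence
$$\mu\{s_E^2\ge t\}=(1-t)^{m/2}\,\mathbb E_\mu\prod_i(1+t\tan^2\theta_i)^{-1/2}.\tag{8}$$

*Lower bound.* If $s_E(P)\le\sin\varepsilon$, the largest principal angle between $P$ and $E$ is at least $\pi/2-\varepsilon$. Rotating the corresponding principal vector by at most $\varepsilon$ gives a plane with $s_E=0$. A linear chart therefore contains the $\varepsilon$-ball at $P$ only if $s_E(P)>\sin\varepsilon$. By (8), such centers have measure at most $(\cos\varepsilon)^m$. A union bound and Theorem 2 give the claim.

*Upper bound.* Let $W=G_2G_1^{-1}$ with $G_1$ square, so that $\sum_i\tan^2\theta_i$ has the law of $\|W\|_F^2$. For independent standard Gaussian vectors $x,y$, put $\xi=y^\top Wx$. Given $W$, its second moment is $\|W\|_F^2$ and its fourth moment is at most $9\|W\|_F^4$. The Paley–Zygmund inequality gives
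$$\mathbb P(\|W\|_F>h)\le16\,\mathbb P(|\xi|>h/2).$$

The quantity $1/|G_1^{-1}e_1|$ is the distance from the first row of $G_1$ to the span of the others. It is thus the absolute value of a standard normal variable. By rotation invariance, $\xi$ has the law of $|x||y|$ times an independent standard Cauchy variable. It follows that $\|W\|_F^2\le Cm$ with probability at least $1/2$.

Using $1+z\le e^z$ in (8), with $t=9\varepsilon^2\le1/16$, we obtain
$$\mu\{s_E\ge3\varepsilon\}\ge\tfrac12e^{-Cm\varepsilon^2}.$$
As before, assume $\varepsilon\ge\varepsilon_*$ and apply Lemma B.1 to this set. The resulting matrices satisfy $\max_js_{E_j}(P)\ge2\varepsilon$ for every $P$. Their charts have margin $\varepsilon$, both for $\rho$ and for the operator norm. ∎

## E Alignment and operator norm

### E.1 Proof of Theorem 5

*Upper bound.* We use a standard polar-factor estimate (cf. [17]). Let $A=UH$ and $A'=VH'$ be polar decompositions with $H,H'\succeq sI$. Then
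$$\langle A,U-V\rangle=\tfrac12\operatorname{tr}\{H(U-V)^\top(U-V)\}\ge\tfrac s2\|U-V\|_F^2.$$
Adding the corresponding inequality for $A'$ gives $\|U-V\|_F\le\|A-A'\|_F/s$.

The first party sends the index of the chart that Theorem 3 provides for the $\varepsilon$-ball at $P$. Both parties evaluate that chart. Apply the estimate with $A=PE'$, $A'=P'E'$ and $s=7\varepsilon$ to get $\|U-V\|_F\le\sqrt2/7<1/4$.

*Lower bound.* If $\|U-V\|_F\le1/4$, then $\|U^\top V-I\|_{\rm op}\le1/4$, so $\det(U^\top V)>0$. We use only the last property. For each message $j$ that occurs, let $A_j=\{[U(P)]:j(P)=j\}$.

Suppose that $T_1,T_2\in A_j$ and $\tilde\rho(T_1,-T_2)\le2\varepsilon$. Let $T'$ be the midpoint of a minimizing geodesic from $T_1$ to $-T_2$. Then $\langle T',T_1\rangle>0>\langle T',T_2\rangle$. The projector $P'$ onto $T'$ is within $\varepsilon$ of both underlying planes. The protocol therefore requires $[V(P',j)]$ to have positive inner product with both $T_1$ and $T_2$. This is impossible, since $[V(P',j)]=\pm T'$.

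Thus $\tilde\rho(A_j,-A_j)\ge2\varepsilon$. The functions
$$g_j=\tfrac12\{\tilde\rho(\cdot,-A_j)-\tilde\rho(\cdot,A_j)\}$$
are odd and 1-Lipschitz, and they satisfy (7). The argument of Appendix C.3 bounds the number of messages from below. ∎

### E.2 Proof of Theorem 6

Appendix D.3 gives the upper bound. Operator-norm balls contain $\rho$-balls of the same radius, so $N_{\rm op}(\varepsilon)\ge N(\varepsilon)$. It remains to obtain the term $m\varepsilon^4$.

Take an atlas of size $N$ with operator-norm margin $\varepsilon$. For one of its charts, the second function $g$ of Lemma C.2 satisfies $\tilde\mu\{g\ge\varepsilon\}\ge1/(2N)$. This function is also 1-Lipschitz for $\tilde\rho$. Let $f_0$ be the uniform density on $\{g\ge\varepsilon\}$, and let $f_t=e^{t\Delta}f_0$ be its heat flow. The entropy $\int f_t\log f_t\,d\tilde\mu$ lies in $[0,\log(2N)]$ and has derivative $-4\int|\nabla\sqrt{f_t}|^2\,d\tilde\mu$. For every $t_0>0$, some $t\in(0,t_0]$ therefore satisfies
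$$\int|\nabla\sqrt{f_t}|^2\,d\tilde\mu\le\frac{\log(2N)}{t_0}.\tag{9}$$

After lifting to $SO(D)$, $f_t$ is the density of $OW_t$. Here $O$ has density $f_0$, and $W$ is an independent Brownian motion started at $I$ with generator $\sum_{a<b}L_{ab}^2$. Since $\sum_{a<b}J_{ab}^2=-(D-1)I$, the process
$$S_t=W_t-I+(D-1)\int_0^tW_s\,ds$$
is a martingale. For unit vectors $x,y$, the quadratic variation of $x^\top S_ty$ is at most $2t$. The resulting sub-Gaussian bound, applied on two $1/4$-nets of size at most $9^D$, gives
$$\mathbb E\|W_t-I\|_{\rm op}\le C\sqrt{Dt}+Dt.$$

Every $R\in SO(D)$ equals $e^J$ for a skew-symmetric $J$ with $\|J\|_{\rm op}\le\frac\pi2\|R-I\|_{\rm op}$. Along $s\mapsto Oe^{sJ}$, the projector moves at operator-norm speed at most $\|J\|_{\rm op}$. By Lemma C.2, the choice $t_0=c\varepsilon^2/D$ with small $c$ therefore ensures $\int gf_t\,d\tilde\mu\ge\varepsilon/2$.

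Apply Lemma C.1 with $u=\sqrt{f_t}$, smoothing $g$ as in Appendix C.2. Together with (9), it gives
$$\frac\varepsilon2\le2\Big\{\frac{\log(2N)}{t_0\,m\,(q-1)}\Big\}^{1/2}.$$
Since $q-1\ge D/4$ and $N\ge2$, we conclude that $\log N\ge cm\varepsilon^4$. ∎
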